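# On Kernel Boosting without Early Stopping: a Sharp Rate Threshold for Well-Specified Classification under a Hard Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well least squares gradient descent with a fixed Mercer kernel can classify if it is never stopped, so that it interpolates $m$ noisy labels. We assume that the Gram matrices are invertible, that the regression function belongs to the reproducing kernel Hilbert space, and that its absolute value is bounded away from 0 and 1. With early stopping, the Bayes regret is then exponentially small in $m$. Without it, we show that the attainability of a rate $\exp(-\Lambda_m)$, with $\Lambda_m$ nondecreasing, is decided by the series $\sum 1/(m\Lambda_m)$. If the series converges, every kernel misses the rate for infinitely many $m$, on every such distribution. If it diverges and $\Lambda_m=m^{o(1)}$, a single radial kernel attains the rate on all such distributions with an Ahlfors regular marginal, in every dimension, and uniformly over all iterations after a fixed number. Thus $m^{-\log\log m}$ is attainable and $m^{-(\log\log m)^{1+\epsilon}}$ is not. The upper bound also holds for the maximum margin classifier.

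## 1. Introduction

Boosting often continues to classify well after it has fitted every training label. This observation motivated the margin theory of [Schapire, Freund, Bartlett, and Lee 1998] and the interpolation viewpoint of [Wyner, Olson, Bleich, and Mease 2017]. Guarantees under label noise, however, usually depend on stopping the iteration [Jiang 2004; Bühlmann and Yu 2003; Zhang and Yu 2005]. For the square loss in a reproducing kernel Hilbert space (RKHS), [Yao, Rosasco, and Caponnetto 2007] stop the sample iteration before it separates from the population iteration, and deduce rates of convergence to the Bayes rule. We use their model to measure how much is lost in classification when the stopping rule is removed.

The unstopped iteration converges to the interpolant of minimal norm, which has mostly been studied through its least squares error. In fixed dimension it is inconsistent for Laplace and certain Sobolev kernels [Rakhlin and Zhai 2019; Buchholz 2022]. Under eigenvalue, embedding and Hölder assumptions it has no polynomial rate [Li, Zhang, and Lin 2024]. On the positive side, a barely summable spectrum acts as a regularizer [Bartlett, Long, Lugosi, and Tsigler 2020; Barzilai and Shamir 2024].

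Fast rates for interpolating rules are available when a parameter is tuned to the sample size, such as a number of neighbors [Belkin, Hsu, and Mitra 2018] or a spike added to the kernel [Haas, Holzmüller, von Luxburg, and Steinwart 2023]. That parameter takes over the role of the stopping rule. In Gaussian models that change with the sample size, interpolation can succeed in classification while failing in regression [Muthukumar et al. 2021]. See also [Boncoraglio and Zdeborová 2026] for a comparison of stopped and unstopped kernel gradient flow under label noise. To our knowledge, neither a superpolynomial rate for interpolation of noisy labels with a fixed kernel, nor a rate barrier in classification valid for all kernels, has been established.

We prove both, and they match. Suppose that the regression function lies in the RKHS, that there is a hard margin, that labels are noisy everywhere, and that the Gram matrices are invertible. Then no kernel achieves the regret $\exp(-\Lambda_m)$ for all large $m$ if $\Lambda_m$ is nondecreasing and $\sum 1/(m\Lambda_m)<\infty$. Nothing is assumed about eigenvalues, eigenfunctions or densities. If instead the series diverges and $\Lambda_m=m^{o(1)}$, a mixture of Gaussian kernels achieves this regret on all Ahlfors regular marginals. For such a kernel the error can decay faster than every power of $m$, however late the iteration is stopped.

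The lower bound is the harder half. A prediction is a weighted sum of bounded labels. A lower bound on its variance does not force any misclassification, since a few moderate weights may create variance without ever changing the sign. We show that this situation cannot persist under random design. If such weights occur, we can plant further sample points with similar weights until some prediction becomes unreliable. A counting argument based on exchangeability shows that the planted samples are not too rare.

Section 2 states the results and Section 3 relates them to margin maximization. Section 4 gives the decompositions on which the proofs rest. Sections 5 and 6 prove the lower and the upper bound. Appendix A constructs the kernel, and Appendix B contains two probability inequalities.

## 2. Main Results

### 2.1. Problem Formulation and Notation

Let $X\subseteq\mathbb R^n$ be closed and let $\rho$ be a probability measure on $X\times\{\pm1\}$, with marginal $\rho_X$ and regression function $f_\rho(x)=\mathbb E[y\mid x]$. Let $(x_i,y_i)_{i\ge0}$ be independent draws from $\rho$. The sample is $z=(x_i,y_i)_{i=1}^m$, and $x_0$ serves as a test point. The misclassification risk $R(f)=\rho\{\operatorname{sign}f(x)\ne y\}$, with $\operatorname{sign}0=1$, satisfies
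$$R(f)-R(f_\rho)=\int_{\{\operatorname{sign}f\neq\operatorname{sign}f_\rho\}}|f_\rho|\,d\rho_X. \tag{1}$$

Let $K$ be a Mercer kernel, that is, a continuous positive semi-definite kernel, with $\kappa=\max(1,\sup_x\sqrt{K(x,x)})<\infty$. Its RKHS is $\mathcal H_K$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and $K_x=K(x,\cdot)$. The Gram matrix is $G=(K(x_i,x_j))_{i,j=1}^m$. Euclidean norms are written $|\cdot|$. The letter $C$ denotes constants that do not depend on $m$.

**Standing Assumption.**

1. For every $m$, the matrix $G$ is almost surely invertible.
2. $f_\rho\in\mathcal H_K$.
3. There are constants $0<a\le b<1$ with $a\le|f_\rho|\le b$ almost everywhere.

Part 1 holds if $K$ is strictly positive definite and $\rho_X$ has no atoms. In part 3, the lower bound is the hard margin, or Tsybakov's condition with exponent $\infty$. The upper bound says that there is label noise, which may be arbitrarily small.

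For the upper bounds we also require $\rho_X$ to be *Ahlfors regular*: for some $d,c_1,c_2>0$,
$$c_1h^d\le\rho_X(B(x,h))\le c_2h^d\qquad(x\in\operatorname{supp}\rho_X,\ 0<h\le1). \tag{2}$$
Examples are densities bounded above and below on a finite union of cubes, or on a compact submanifold. We take $c_2\ge1$, so that the upper bound holds for all $h>0$.

### 2.2. The Gradient Descent Path

We study the iteration of [Yao, Rosasco, and Caponnetto 2007],
$$f^z_{t+1}=f^z_t-\frac{\gamma_t}{m}\sum_{i=1}^m\big(f^z_t(x_i)-y_i\big)K_{x_i},\qquad f_0^z=0, \tag{3}$$
where $\gamma_t=\kappa^{-2}(t+1)^{-\theta}$ and $\theta\in[0,1)$. As $t\to\infty$ it converges to the interpolant $f^z_\infty=\sum_j(G^{-1}y)_jK_{x_j}$, where $y=(y_j)_{j=1}^m$. The expected regret of the unstopped algorithm is
$$\Delta_m=\mathbb E\big[R(f^z_\infty)-R(f_\rho)\big].$$

### 2.3. The Rate Threshold

**Main Theorem.** *Let $(\Lambda_m)$ be positive and nondecreasing.*

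*1) Suppose $\sum_m1/(m\Lambda_m)<\infty$. For every $K$ and $\rho$ satisfying the Standing Assumption,*
$$\Delta_m\ge\exp(-\Lambda_m)\quad\text{for infinitely many }m.$$

*2) Suppose $\sum_m1/(m\Lambda_m)=\infty$ and $\Lambda_m=m^{o(1)}$. There is a strictly positive definite radial Mercer kernel, depending only on $(\Lambda_m)$, with the following properties in every dimension $n$. Its RKHS contains the Sobolev spaces $H^s(\mathbb R^n)$, $s>n/2$. For every $\rho$ satisfying the Standing Assumption and (2), there is $t_0$, independent of $m$, such that*
$$\mathbb E\sup_{t_0\le t\le\infty}\big[R(f^z_t)-R(f_\rho)\big]\le\exp(-\Lambda_m)\quad\text{for all large }m.$$

The proof closes this section.

**Remark 2.1.** The series diverges for $\Lambda_m=\log m\,\log\log m$ and converges for $\Lambda_m=\log m\,(\log\log m)^{1+\epsilon}$, $\epsilon>0$. Since the supremum is inside the expectation, part 2 covers every stopping rule that waits at least $t_0$ steps, including rules that depend on the data.

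**Remark 2.2.** Under the Standing Assumption, early stopping gives regret $e^{-cm}$ for some $c>0$. Indeed, the population iterates $f_t$ converge in $\mathcal H_K$ to a version of $f_\rho$. By [Yao, Rosasco, and Caponnetto 2007, Theorem 2.9], with probability at least $1-\delta$,
$$\|f_t^z-f_t\|\le Ct^{3(1-\theta)/2}m^{-1/2}\log^{1/2}(2/\delta).$$
It suffices to fix a large $t$ and take $\delta=e^{-cm}$. Rates of this type go back to [Koltchinskii and Beznosova 2005; Audibert and Tsybakov 2007]. Removing the stopping rule therefore reduces the exponent from order $m$ to slightly more than $\log m$.

**Remark 2.3.** In part 1, "infinitely many" cannot be replaced by "all large". Given $\Lambda_m=m^{o(1)}$, let $\Lambda'_m=2\Lambda_{m_i}$ for $m_i\le m<m_{i+1}$. If $(m_i)$ is sparse enough, part 2 applies to $(\Lambda'_m)$.

The kernels of part 2 are continuous but very rough at the diagonal. The next result shows that roughness is necessary.

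**Theorem 2.4.** *Under the Standing Assumption, if $K$ is Hölder continuous of some positive order, then $\Delta_m\ge m^{-6}$ for infinitely many $m$.*

Both lower bounds come from one estimate. Let $\Pi_m$ be the orthogonal projection onto the span of $K_{x_1},\dots,K_{x_m}$. Define the *partial correlation* $\chi_m$ as the cosine of the angle between $(I-\Pi_m)K_{x_0}$ and $(I-\Pi_m)K_{x_{m+1}}$.

**Theorem 2.5 (Correlation Bound).** *Let the Standing Assumption hold. Suppose that $(\Lambda_m)$ is nondecreasing and that, for all large $m$, $6\log m\le\Lambda_m\le\sqrt m$ and $\Delta_m\le\exp(-\Lambda_m)$. Then*
$$\mathbb E\chi_m^2\le\frac{C}{m\Lambda_m}\ \text{ for all large }m,\qquad\text{and}\qquad\sum_m\mathbb P(\chi_m^2>1/2)<\infty.$$

For the upper bound, call a nonincreasing sequence $(\eta_k)_{k\ge1}$ in $(0,1/2]$ *admissible* if
$$\sum_k\eta_k=\infty,\qquad k\eta_k\to0,\qquad\log(1/\eta_k)=o(k).$$
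Put $v_0=1$ and $v_k=(1-\eta_k)v_{k-1}$, and define
$$K(x,x')=\sum_{k\ge1}\eta_kv_{k-1}\exp\big(-4^k|x-x'|^2\big). \tag{4}$$
Since $v_k\to0$, the coefficients with $k>J$ sum to $v_J$. Thus $K$ is a strictly positive definite Mercer kernel with $\kappa=1$.

**Theorem 2.6 (Path Bound).** *Let $K$ be given by (4) with an admissible sequence, and let $\rho$ satisfy the Standing Assumption and (2). Suppose that $\log m\le\Lambda_m=m^{o(1)}$ and*
$$\Lambda_m\,\eta_{\lceil c\log m\rceil}\to0\quad\text{for every }c>0. \tag{5}$$
*Then there is $t_0$ such that for all large $m$, with probability at least $1-\exp(-\Lambda_m)$ over $z$ and $x_0$,*
$$\operatorname{sign}f^z_t(x_0)=\operatorname{sign}f_\rho(x_0)\quad\text{for all }t_0\le t\le\infty.$$

**Remark 2.7.** The choice $v_k=\log2/\log(k+2)$ gives the explicit kernel
$$K(x,x')=\sum_{k\ge1}\Big(\frac{\log 2}{\log(k+1)}-\frac{\log 2}{\log(k+2)}\Big)e^{-4^k|x-x'|^2}.$$
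Here $\eta_k\sim1/(k\log k)$, so (5) holds for every constant multiple of $\log m$. For $\rho$ as in Theorem 2.6, the regret is smaller than every power of $1/m$.

*Proof of the Main Theorem.* 1) Suppose that $\Delta_m<\exp(-\Lambda_m)$ for all large $m$. We may replace $\Lambda_m$ by $\min(\Lambda_m,\sqrt m)$, since the series remains convergent. By monotonicity,
$$\frac1{\Lambda_m}\sum_{\sqrt m\le\ell\le m}\frac1\ell\le\sum_{\ell\ge\sqrt m}\frac1{\ell\Lambda_\ell}\to0,$$
so $\Lambda_m/\log m\to\infty$. Theorem 2.5 now gives $\sum_m\mathbb E\chi_m^2<\infty$. This contradicts Proposition 4.1 below, by which $\sum_m\chi_m^2=\infty$ almost surely.

2) Lemma A.1 provides an admissible sequence satisfying (5) for $\max(\Lambda_m,\log m)$. Apply Theorem 2.6 and (1). The Sobolev inclusion is Lemma A.2. ∎

## 3. Connection to Margin Maximization

Suppose the square loss is replaced by the logistic or the exponential loss. With a sufficiently small constant step size, gradient descent on separable data then converges in direction to
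$$f^z_{\rm mm}=\arg\min\{\|f\|:\ y_if(x_i)\ge1,\ 1\le i\le m\}$$
[Soudry et al. 2018]. For these losses, boosting without early stopping returns the rule $\operatorname{sign}f^z_{\rm mm}$. The upper bound carries over to it.

**Proposition 3.1.** *Under the hypotheses of Theorem 2.6, $\mathbb E[R(f^z_{\rm mm})-R(f_\rho)]\le\exp(-\Lambda_m)$ for all large $m$.*

The proof, at the end of Section 6, shows that with high probability every sample point is a support vector, so that $f^z_{\rm mm}=f^z_\infty$. This coincidence was identified in high-dimensional linear models by [Muthukumar et al. 2021; Hsu, Muthukumar, and Xu 2021].

Our lower bound uses the linearity of $f^z_\infty$ in the labels. We do not prove it for $f^z_{\rm mm}$, nor for regression functions outside $\mathcal H_K$.

## 4. Some Decompositions

### 4.1. Weights and Partial Correlations

It is convenient to absorb the Bayes rule into the features. Put
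$$\sigma=\operatorname{sign}f_\rho,\qquad\phi_x=\sigma(x)K_x,\qquad\tilde y_j=\sigma(x_j)y_j.$$
Given the inputs, the $\tilde y_j$ are independent signs with means $\langle f_\rho,\phi_{x_j}\rangle=|f_\rho(x_j)|\in[0,b]$.

For a finite list $\omega=(x_j)$ with linearly independent features, let $\Pi_\omega$ be the projection onto their span. Define the *weights* of the pair $(x;\omega)$ by
$$\Pi_\omega\phi_x=\sum_jw_j(x;\omega)\,\phi_{x_j}.$$
Write $\omega_\ell=(x_1,\dots,x_\ell)$, so that $\Pi_{\omega_\ell}=\Pi_\ell$. Since $f^z_\infty$ lies in the range of $\Pi_m$,
$$\sigma(x)f^z_\infty(x)=\sum_{j=1}^mw_j(x;\omega_m)\,\tilde y_j. \tag{6}$$

Let $g=(I-\Pi_\omega)\phi_x$, and append a point $x'$ to $\omega$. By one Gram–Schmidt step, the weight of $x'$ and the decrease of $\|g\|^2$ are, respectively,
$$\frac{\langle g,\phi_{x'}\rangle}{\|(I-\Pi_\omega)\phi_{x'}\|^2}\qquad\text{and}\qquad\frac{\langle g,\phi_{x'}\rangle^2}{\|(I-\Pi_\omega)\phi_{x'}\|^2}. \tag{7}$$
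In particular $D_m=\|(I-\Pi_m)\phi_{x_0}\|^2$ obeys the classical recursion
$$D_{m+1}=(1-\chi_m^2)D_m. \tag{8}$$

**Proposition 4.1.** *Let the Standing Assumption hold and put $\zeta=(1-b)/4$.*

*1) Almost surely, $\sum_m\chi_m^2=\infty$.*

*2) There is $m_1$ such that for all $\ell$, with probability at least $1-2^{-\lfloor\ell/m_1\rfloor}$,*
$$\sum_jw_j(x_0;\omega_\ell)\,|f_\rho(x_j)|\le1-2\zeta.$$

*Proof.* The space $\mathcal H_K$ is separable. Let $\mathcal H_0$ be the closed span of the support of the law of $\phi_{x_0}$. Almost surely all $\phi_{x_j}$, $j\ge0$, lie in this support, and those with $j\ge1$ are dense in it. Hence $\Pi_\ell$ converges strongly to the projection onto $\mathcal H_0$.

It follows that $D_m\to0$. Every $D_m$ is positive by the invertibility of the Gram matrices, so (8) gives part 1.

Let $\bar f$ be the projection of $f_\rho$ onto $\mathcal H_0$. The sum in part 2 equals
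$$\langle\Pi_\ell\bar f,\phi_{x_0}\rangle\le b+\kappa\|\bar f-\Pi_\ell\bar f\|.$$
Choose $m_1$ such that $\kappa\|\bar f-\Pi_{m_1}\bar f\|\le2\zeta$ with probability at least $1/2$. The same inequality holds for $\Pi_\ell$ as soon as it holds for one of $\lfloor\ell/m_1\rfloor$ disjoint blocks of the sample. Finally, $b+2\zeta=1-2\zeta$. ∎

### 4.2. Signal and Noise along the Path

Put $r_t(\lambda)=\prod_{k<t}(1-\gamma_k\lambda)$ and $\tau_t=\sum_{k<t}\gamma_k$. On $[0,\kappa^2]$ the function $r_t$ is nonincreasing and $0\le r_t(\lambda)\le e^{-\tau_t\lambda}$. Let
$$Tf=\frac1m\sum_{j=1}^mf(x_j)K_{x_j},\qquad\xi_j=y_j-f_\rho(x_j).$$
Since (3) is linear in the labels, induction gives
$$f^z_t=f_\rho-r_t(T)f_\rho+\sum_{j=1}^m\beta_{t,j}K_{x_j}, \tag{9}$$
where $\beta_0=0$ and
$$\beta_{t+1}=\beta_t+\frac{\gamma_t}m(\xi-G\beta_t),\qquad\text{so that}\qquad\beta_t=G^{-1}\big(I-r_t(G/m)\big)\xi. \tag{10}$$

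## 5. Lower Bounds

In this section the hypotheses of Theorem 2.5 are in force and $m$ is large. Set
$$c=\frac{(1-b^2)^3}{64},\qquad B=\frac3{c^2},\qquad L=\Big\lfloor\frac{\Lambda_m}{6\log(e/c)}\Big\rfloor,\qquad\delta_0=\frac{2B}{\zeta^2L}.$$
Then $L\le\sqrt m$ and $1/L\le\zeta\delta_0\le\delta_0\le1/2$.

### 5.1. Stable Pairs

Call a pair $(x;\omega)$ *stable* if its weights satisfy the following three conditions, where $w^+=\max(w,0)$:

- **(S1)** $\sum_{j\in S}w_j^+\le1-2\zeta$ for every index set $S$ with at most $L$ elements;
- **(S2)** $\sum_{j\in S}|w_j|\le B$ for every such $S$;
- **(S3)** $\sum_j\min(|w_j|,Lw_j^2)\le B$.

Stability depends only on the inputs, and not on the order of $\omega$.

**Lemma 5.1.** *For $\ell\ge m$, the pair $(x_0;\omega_\ell)$ is unstable with probability at most $p_*:=Cm^{-5}e^{-L}$.*

*Proof.* By (1) and (6),
$$\mathbb P\Big(\sum_jw_j\tilde y_j<0\Big)\le\Delta_\ell/a\le e^{-\Lambda_m}/a.$$
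By Lemma B.1, the pair is stable if the inequality in Proposition 4.1-2 holds and the conditional probability of $\sum_jw_j\tilde y_j<0$, given the inputs, is less than $c^{L+1}$. By Markov's inequality, the probability of instability is therefore at most
$$a^{-1}c^{-L-1}e^{-\Lambda_m}+2^{-\lfloor m/m_1\rfloor}.$$
Now use $c^{-L}\le e^{\Lambda_m/6-L}$, $\Lambda_m\ge6\log m$ and $L\le\sqrt m$. ∎

### 5.2. Planting Influential Points

Fix $x_0$ and $\omega_m$. Put $g=(I-\Pi_m)\phi_{x_0}$ and $h(x)=\langle g,\phi_x\rangle$. The function $h$ vanishes on $\omega_m$. Whenever $(I-\Pi_m)\phi_x\neq0$, define
$$F(x)=\frac{h(x)}{\|(I-\Pi_m)\phi_x\|^2},\qquad F^*(x)=\frac{h(x)}{\|g\|^2}.$$
By (7), $F(x)$ is the weight that $x$ would receive in the prediction at $x_0$. Likewise $F^*(x)$ is the weight that $x_0$ would receive in the prediction at $x$. For $\delta>0$ and $s\ne0$, consider the random set
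$$A_{\delta,s}=\{x:\ |F(x)|\ge\delta,\ \ 1-\zeta\le F^*(x)/s\le1\}.$$

Condition (S3) alone would allow this set to have mass of order $1/(m\delta)$. The next proposition gains an exponential factor.

**Proposition 5.2.** *Uniformly in $\delta\in[\delta_0,B]$ and $s\neq0$,*
$$\mathbb E\,\rho_X(A_{\delta,s})\le\frac{B}{\zeta\delta m}\,e^{-\delta/\delta_0}+\frac C{m^2}.$$

*Proof.* Write $A=A_{\delta,s}$ and
$$\nu=s\|g\|^2,\qquad k=\Big\lfloor\frac B{\zeta^2\delta}\Big\rfloor+1,\qquad M=\frac B{\zeta\delta}\ge1.$$
Then $k\le2B/(\zeta^2\delta)=L\delta_0/\delta\le L$. For $x\in A$,
$$1-\zeta\le h(x)/\nu\le1,\qquad\|(I-\Pi_m)\phi_x\|^2\le|\nu|/\delta. \tag{11}$$

Let $U_\ell$ be the event that $(x_0;\omega_\ell)$ is unstable, or that $(x_j;\omega_\ell\setminus x_j)$ is unstable for some $1\le j\le\ell$. This event is symmetric in $x_1,\dots,x_\ell$. By Lemma 5.1,
$$\mathbb P(U_\ell)\le3mp_*\qquad(m<\ell\le m+k).$$

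*Step 1: each planted point keeps its influence.* Put $g_l=(I-\Pi_{m+l})\phi_{x_0}=(I-\Pi_{m+l})g$. Let $1\le l\le k$. Suppose that $x_{m+1},\dots,x_{m+l}\in A$ and that $U_{m+l}$ does not occur. Write $x=x_{m+l}$. Since $h$ vanishes on $\omega_m$,
$$\langle g_{l-1},\phi_x\rangle=\langle g,(I-\Pi_{m+l-1})\phi_x\rangle=h(x)-\sum_{i=1}^{l-1}w_{m+i}(x;\omega_{m+l-1})\,h(x_{m+i}).$$
The pair $(x;\omega_{m+l-1})$ is stable, so (11) and (S1) give
$$\langle g_{l-1},\phi_x\rangle/\nu\ge(1-\zeta)-(1-2\zeta)=\zeta.$$
Also $\|(I-\Pi_{m+l-1})\phi_x\|^2\le|\nu|/\delta$ by (11). Hence (7) yields
$$|w_{m+l}(x_0;\omega_{m+l})|\ge\zeta\delta,\qquad\|g_{l-1}\|^2-\|g_l\|^2\ge\zeta^2\delta|\nu|. \tag{12}$$

*Step 2: planting $k$ points forces instability.* Suppose that $x_{m+1},\dots,x_{m+k}\in A$ and that none of $U_{m+1},\dots,U_{m+k}$ occurs. Sum the second inequality of (12) over $l$, and apply (S2) to $(x_0;\omega_{m+k})$:
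$$k\zeta^2\delta|\nu|\le\|g\|^2-\|g_k\|^2=\langle g,\Pi_{m+k}\phi_{x_0}\rangle=\sum_{i=1}^kw_{m+i}(x_0;\omega_{m+k})\,h(x_{m+i})\le B|\nu|.$$
This contradicts the choice of $k$.

Let $E_l$ be the event that $x_{m+1},\dots,x_{m+l}\in A$, that $U_{m+l}$ occurs, and that none of $U_{m+1},\dots,U_{m+l-1}$ occurs. We have shown that if the new points are drawn independently from $\rho_X(\cdot\mid A)$, then exactly one of $E_1,\dots,E_k$ occurs. Thus, almost surely on $\{\rho_X(A)>0\}$,
$$\sum_{l=1}^k\rho_X(A)^{-l}\,\mathbb P(E_l\mid x_0,\omega_m)=1. \tag{13}$$

*Step 3: counting backwards.* Let $V_\ell$ be the event that $(x_0;\omega_\ell)$ is stable and $|w_\ell(x_0;\omega_\ell)|\ge\zeta\delta$. By the first inequality of (12),
$$E_l\subseteq V_{m+1}\cap\dots\cap V_{m+l-1}\cap U_{m+l}.$$
The right side no longer refers to $A$.

Let $\mathcal F_\ell$ be the $\sigma$-field of events invariant under permutations of $x_1,\dots,x_\ell$. Since $\zeta\delta\ge1/L$, condition (S3) allows at most $M$ weights of absolute value $\zeta\delta$ or more. Averaging over permutations gives
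$$\mathbb P(V_\ell\mid\mathcal F_\ell)\le M/\ell\le M/m.$$
For $\ell'>\ell$, both $V_{\ell'}$ and $U_{\ell'}$ belong to $\mathcal F_\ell$. Conditioning successively on $\mathcal F_{m+1},\dots,\mathcal F_{m+l-1}$, we obtain
$$\mathbb P(E_l)\le3mp_*\,(M/m)^{l-1}. \tag{14}$$

*Step 4: conclusion.* Put $\alpha=(M/m)e^{-L/k}$. By (13) and (14),
$$\mathbb P\big(\rho_X(A)\ge\alpha\big)\le\sum_{l=1}^k\alpha^{-l}\,\mathbb P(E_l)\le k\cdot3mp_*\cdot\frac mM\,e^{L}\le3m^3e^Lp_*\le\frac C{m^2}.$$
So $\mathbb E\rho_X(A)\le\alpha+C/m^2$. It remains to recall that $L/k\ge\delta/\delta_0$. ∎

### 5.3. Proofs of Theorems 2.5 and 2.4

*Proof of Theorem 2.5.* Evaluate $F$ and $F^*$ at $x_{m+1}$. Then
$$\chi_m^2=FF^*\le1,\qquad F=w_{m+1}(x_0;\omega_{m+1}).$$
Exchanging $x_0$ and $x_{m+1}$ exchanges $F$ and $F^*$. Let $W$ be the event that $|F^*|\le|F|$ and $(x_0;\omega_{m+1})$ is stable. Then
$$\mathbb E\chi_m^2\le2\,\mathbb E[FF^*;W]+2p_*.$$

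On $W\cap\{|F|<\delta_0\}$ we have $FF^*\le F^2\le\delta_0\min(|F|,LF^2)$. By (S3) and the exchangeability of $x_1,\dots,x_{m+1}$, this event contributes at most $\delta_0B/m$ to $\mathbb E[FF^*;W]$.

On $W\cap\{|F|\ge\delta_0\}$ we have $|F|\le B$ by (S2). Choose the integer $i\ge0$ for which $\delta=2^i\delta_0$ satisfies $\delta\le|F|<2\delta$. As $0<|F^*|<2\delta$, the point $x_{m+1}$ lies in $A_{\delta,s}$ for some $s=\pm2\delta(1-\zeta)^j$ with $j\ge0$, and then $FF^*\le2\delta|s|$. The sum of $2\delta|s|$ over these values of $s$ is $8\delta^2/\zeta$. By Proposition 5.2, this event contributes at most
$$\sum_{\delta=2^i\delta_0\le B}\frac{8\delta^2}\zeta\Big(\frac B{\zeta\delta m}e^{-\delta/\delta_0}+\frac C{m^2}\Big)\le C\Big(\frac{\delta_0}m+\frac1{m^2}\Big).$$
Since $\delta_0\le C/\Lambda_m$ and $\Lambda_m\le\sqrt m$, the first assertion follows.

On $W\cap\{\chi_m^2>1/2\}$ we have $|F|\ge1/2$ and $1/(2B)\le|F^*|\le B$. So $x_{m+1}$ lies in one of a bounded number of sets $A_{1/2,s}$. By the same symmetry and Proposition 5.2,
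$$\mathbb P(\chi_m^2>1/2)\le C\big(m^{-1}e^{-1/(2\delta_0)}+m^{-2}\big).$$
This is summable because $1/\delta_0\ge(\log m)/C$. ∎

*Proof of Theorem 2.4.* If the conclusion fails, Theorem 2.5 applies with $\Lambda_m=6\log m$. By the Borel–Cantelli lemma, almost surely $\chi_\ell^2\le1/2$ for all large $\ell$. By (8), there is an almost surely finite random variable $Z$ such that
$$\log(1/D_m)\le Z+2\sum_{\ell<m}\chi_\ell^2\quad\text{for all }m.$$
The sum has expectation $O(\log\log m)$. Hence $\mathbb P(D_m\ge m^{-\epsilon})\to1$ for every $\epsilon>0$.

On the other hand, a fixed ball can be divided into $O(\sqrt m)$ cells of diameter at most $m^{-1/(2n)}$. A given cell contains $x_0$ and no sample point with probability at most $1/m$. Since the ball may be arbitrarily large, $\min_{1\le j\le m}|x_0-x_j|\le m^{-1/(2n)}$ with probability tending to one. If $K$ is Hölder of order $\alpha>0$, then on this event
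$$D_m\le\min_{1\le j\le m}\|K_{x_0}-K_{x_j}\|^2\le Cm^{-\alpha/(2n)},$$
a contradiction. ∎

## 6. Upper Bounds along the Path

We now assume the hypotheses of Theorem 2.6. We split the kernel into a smooth part and a nearly diagonal part, an idea used in [Bartlett, Long, Lugosi, and Tsigler 2020; Haas, Holzmüller, von Luxburg, and Steinwart 2023; Barzilai and Shamir 2024]. Here the split must hold with superpolynomially small failure probability, and it must control all iterations at once.

### 6.1. The Design

Write $\Lambda=\Lambda_m$ and set
$$u=\min(a,1-b)/10,\qquad N=80\pi\Lambda/u^2.$$
Let $J$ be the largest integer with $c_1m2^{-Jd}\ge4N$, and put
$$h=2^{-J},\qquad v=v_J,\qquad\varepsilon=\eta_{\lfloor J/2\rfloor}.$$
Then $mh^d\le C\Lambda$. Since $\Lambda=m^{o(1)}$, we have $J\sim(\log_2m)/d$.

For large $k$ we have $\eta_k\le1/(k+1)$. Hence $v_J/v_I\ge(I+1)/(J+1)$ whenever $I\le J$ and $I$ exceeds a fixed constant. Together with (5), this gives, for large $m$,
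$$v_{\lfloor J/2\rfloor}\le2v,\qquad v\ge\frac1{CJ},\qquad\varepsilon\Lambda\to0,\qquad\frac{h\Lambda}v\to0. \tag{15}$$

Write $K=K'+K''$, where $K'$ consists of the terms $k\le J$ of (4), and correspondingly $G=G'+G''$. Note that $K''\ge0$ and $K''(x,x)=v$.

**Lemma 6.1.** *For large $m$, with probability at least $1-2(m+1)e^{-4\Lambda}$, the following hold for every $0\le i\le m$:*

*1) the ball $B(x_i,h)$ contains at least $N$ sample points;*

*2) $\sum_{1\le j\le m,\ j\ne i}K''(x_i,x_j)\le uv$.*

*Proof.* Condition on $x_i$. The number of other sample points in $B(x_i,h)$ is binomial with mean at least $2N$. By Chernoff's bound, part 1 fails with probability at most $e^{-N/4}\le e^{-4\Lambda}$.

The coefficients of $K''$ are at most $\varepsilon v$. Therefore
$$K''(x_i,x_j)\le\varepsilon v\,\varphi(|x_i-x_j|/h),\qquad\varphi(s)=\sum_{k\ge1}e^{-4^ks^2}.$$
For integers $l\ge0$, we have $\varphi\le l+2$ on $(2^{-l-1},2^{-l}]$ and $\varphi\le e^{-4^l}$ on $(2^l,2^{l+1}]$. Summing over these shells, and using (2) and $e^{d/4}<2^d$, we get for $j\ne i$
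$$\mathbb E\,e^{(d/4)\varphi(|x_i-x_j|/h)}-1\le Ch^d\sum_{l\ge0}\big(2^{-ld}e^{ld/4}+2^{ld}e^{-4^l}\big)\le Ch^d.$$
So part 2 fails with probability at most $\exp(-du/(4\varepsilon)+Cmh^d)$. By (15), this is at most $e^{-4\Lambda}$ for large $m$. A union bound over $i$ completes the proof. ∎

On the event of Lemma 6.1 we have $G''=vI+E$, where $E$ is symmetric with absolute row sums at most $uv$. In particular,
$$(v/2)I\preceq G''\preceq2vI. \tag{16}$$

### 6.2. The Noise

Put $k_i'=(K'(x_i,x_j))_{j=1}^m$ for $0\le i\le m$.

**Proposition 6.2.** *Let $m$ be large and fix inputs as in Lemma 6.1. With probability at least $1-4(m+1)e^{-4\Lambda}$ over the labels,*
$$\max_{0\le i\le m}|k_i'\cdot\beta_t|\le u\quad\text{and}\quad\|\beta_t\|_\infty\le6/v\qquad\text{for all }0\le t\le\infty.$$

*Proof.* The vector $q_i=G^{-1}k_i'$ minimizes
$$\Phi(p)=\Big\|K'_{x_i}-\sum_jp_jK'_{x_j}\Big\|_{K'}^2+p^\top G''p.$$
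If $|x-x'|\le h$, then
$$\|K'_x-K'_{x'}\|_{K'}^2\le2\sum_{k\le J}\eta_kv_{k-1}4^{k-J}\le2h+6\varepsilon v.$$
Here we used $4^{k-J}\le h$ for $k\le J/2$, and $\eta_kv_{k-1}\le2\varepsilon v$ for $k>J/2$.

Let $p$ be the uniform probability vector on the sample points in $B(x_i,h)$. By convexity and (16),
$$(v/2)|q_i|^2\le\Phi(q_i)\le\Phi(p)\le2h+6\varepsilon v+2v/N.$$
By (15), $|q_i|^2\le5/N$ for large $m$.

By (10), $k_i'\cdot\beta_t=q_i^\top(I-r_t(G/m))\xi$. Order an orthonormal eigenbasis of $G$ by decreasing eigenvalues. In this basis, each matrix $I-r_t(G/m)$ is diagonal with nonincreasing entries in $[0,1]$. Lemma B.2 gives
$$\mathbb P\Big(\sup_t|k_i'\cdot\beta_t|>u\Big)\le4\exp\Big(-\frac{u^2N}{20\pi}\Big)=4e^{-4\Lambda}.$$
A union bound proves the first inequality.

That inequality implies $\|G'\beta_t\|_\infty\le u$. Insert $G=G'+vI+E$ in the recursion (10), and use $\|\xi\|_\infty\le2$:
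$$\|\beta_{t+1}\|_\infty\le\Big(1-\frac{\gamma_tv}{2m}\Big)\|\beta_t\|_\infty+\frac{3\gamma_t}m.$$
Induction gives $\|\beta_t\|_\infty\le6/v$. Both bounds pass to the limit $t=\infty$. ∎

### 6.3. Proofs of Theorem 2.6 and Proposition 3.1

*Proof of Theorem 2.6.* Choose $h_0\in(0,1]$, independent of $m$, such that $\|f_\rho\|\,\|K_x-K_{x'}\|\le u/2$ whenever $|x-x'|\le h_0$. Put $c_0=c_1h_0^d$. With probability at least $1-e^{-c_0m/8}$, the ball $B(x_0,h_0)$ contains at least $c_0m/2$ sample points. Let $p$ be the uniform probability vector on them. Then
$$\Big\|r_t(T)\sum_jp_jK_{x_j}\Big\|^2=p^\top G\,r_t(G/m)^2p\le\frac{m|p|^2}{\tau_t}\le\frac2{c_0\tau_t}.$$
Since $\|r_t(T)\|\le1$, it follows that
$$|(r_t(T)f_\rho)(x_0)|\le\|f_\rho\|\,\|r_t(T)K_{x_0}\|\le\frac u2+\|f_\rho\|\sqrt{\frac2{c_0\tau_t}}.$$
This is at most $u$ for $t\ge t_0$, where $t_0$ does not depend on $m$.

On the events of Lemma 6.1 and Proposition 6.2, the last term of (9) satisfies
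$$\Big|\sum_j\beta_{t,j}K(x_0,x_j)\Big|\le|k_0'\cdot\beta_t|+\|\beta_t\|_\infty\sum_jK''(x_0,x_j)\le7u.$$
Hence $|f^z_t(x_0)-f_\rho(x_0)|\le8u<a$ for all $t_0\le t\le\infty$, and the signs agree. The total failure probability is at most
$$6(m+1)e^{-4\Lambda}+e^{-c_0m/8}.$$
Since $\log m\le\Lambda=m^{o(1)}$, this is at most $e^{-\Lambda}$ for large $m$. ∎

*Proof of Proposition 3.1.* It suffices to show that $f^z_{\rm mm}=f^z_\infty$ on the event just used. The coefficient vector of $f^z_\infty$ is $\alpha=\beta_\infty+G^{-1}\mathbf f$, where $\mathbf f=(f_\rho(x_j))_{j=1}^m$. From $G\beta_\infty=\xi$ and Proposition 6.2,
$$\|v\beta_\infty-\xi\|_\infty\le7u.$$
Moreover $G\succeq(v/2)I$ and $\mathbf f^\top G^{-1}\mathbf f=\|\Pi_mf_\rho\|^2$. Therefore $v|G^{-1}\mathbf f|\le\sqrt{2v}\,\|f_\rho\|$, which is at most $u$ for large $m$.

Since $y_j\xi_j\ge1-b>8u$, we conclude that $y_j\alpha_j>0$ for all $j$. Any $f$ with $y_jf(x_j)\ge1$ for all $j$ then satisfies
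$$\langle f,f^z_\infty\rangle=\sum_j\alpha_jf(x_j)\ge\sum_j\alpha_jy_j=\|f^z_\infty\|^2.$$
So $f^z_\infty$ is the feasible function of least norm. ∎

## Appendix A: The Kernel

**Lemma A.1.** *Let $(\Lambda_m)$ be positive and nondecreasing, with $\Lambda_m=m^{o(1)}$ and $\sum1/(m\Lambda_m)=\infty$. Then some admissible sequence satisfies (5) with $\max(\Lambda_m,\log m)$ in place of $\Lambda_m$.*

*Proof.* For integers $j\ge2$ and $k\ge1$, put
$$\lambda_j(k)=\Lambda_{2^{jk}},\qquad\eta^{(j)}_k=\frac1{j\max(k,\lambda_j(k))}.$$
The numbers $\eta_k^{(j)}$ are at most $1/2$ and are nonincreasing in both $j$ and $k$.

The terms of $\sum1/(m\Lambda_m)$ with $2^{jk}\le m<2^{j(k+1)}$ sum to at most $j/\lambda_j(k)$. Hence $\sum_k1/\lambda_j(k)=\infty$. By Cauchy condensation, $\sum_i2^i/\lambda_j(2^i)=\infty$, and so $\sum_i\min(1,2^i/\lambda_j(2^i))=\infty$. Condensation in the other direction gives $\sum_k\eta_k^{(j)}=\infty$. For fixed $j$ we also have $\log(1/\eta_k^{(j)})=o(k)$.

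We can therefore choose $1=k_2<k_3<\cdots$ such that $\sum_{k_j\le k<k_{j+1}}\eta^{(j)}_k\ge1$ for all $j$, and $\eta_k^{(j)}\ge2^{-k/j}$ whenever $j\ge3$ and $k\ge k_j$. Set $\eta_k=\eta_k^{(j)}$ for $k_j\le k<k_{j+1}$. This sequence is admissible.

Finally, fix $c>0$ and let $k=\lceil c\log m\rceil$. The index $j$ of its block tends to infinity, so $2^{jk}\ge m$ for large $m$. Then
$$\eta_k\max(\Lambda_m,\log m)\le\max(1,1/c)/j\to0.\qquad∎$$

**Lemma A.2.** *For an admissible sequence, the RKHS of (4) on $\mathbb R^n$ contains $H^s(\mathbb R^n)$ for every $s>n/2$.*

*Proof.* The Fourier transform of the kernel at frequency $w$ is a constant multiple of
$$\sum_k\eta_kv_{k-1}2^{-kn}\exp(-|w|^2/4^{k+1}).$$
Admissibility gives $\eta_kv_{k-1}=2^{-o(k)}$. Keeping only the term with $2^{k-1}\le1+|w|<2^k$, we see that the transform is at least a constant multiple of $(1+|w|)^{-2s}$. The RKHS norm is thus dominated by the $H^s$ norm. ∎

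## Appendix B: Two Probability Inequalities

In both lemmas, $y_1,\dots,y_\ell$ are independent signs with means $\mu_j$, and $\xi_j=y_j-\mu_j$. The first lemma adapts the block argument of [Montgomery-Smith 1990] to biased signs.

**Lemma B.1.** *Let $0\le\mu_j\le b<1$ and $c=(1-b^2)^3/64$, and let $L\ge1$ be an integer. Suppose that $w\in\mathbb R^\ell$ satisfies*
$$\mu:=\sum_jw_j\mu_j\le1,\qquad\mathbb P\Big(\sum_jw_jy_j<0\Big)<c^{L+1}.$$
*Then for every index set $S$ with at most $L$ elements,*
$$\sum_{j\in S}w_j^+\le\mu,\qquad\sum_{j\in S}|w_j|\le\frac1c,\qquad\sum_{j=1}^\ell\min(|w_j|,Lw_j^2)\le\frac3{c^2}.$$

*Proof.* For an index set $I$, put $Z_I=\sum_{j\in I}w_j\xi_j$ and $s_I=(\sum_{j\in I}w_j^2)^{1/2}$. We have
$$(1-b^2)s_I^2\le\mathbb EZ_I^2\le s_I^2,\qquad\mathbb EZ_I^4\le4s_I^4.$$
By Hölder's inequality, the negative part of $Z_I$ has mean $\frac12\mathbb E|Z_I|\ge(1-b^2)^{3/2}s_I/4$. The Paley–Zygmund inequality then gives
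$$\mathbb P(Z_I\le-cs_I)\ge c. \tag{17}$$

For the first claim we may assume that $w_j>0$ on $S$. Since $(1-b)/2\ge c$, with probability at least $c^{L+1}$ we have $y_j=-1$ on $S$ and $Z_{S^c}\le0$. On this event $\sum_jw_jy_j\le\mu-\sum_Sw_j$. By hypothesis, the right side cannot be negative.

Next, partition the indices into at most $L+1$ sets $I$. By (17) and independence, $\sum_jw_jy_j\le\mu-c\sum_Is_I$ with probability at least $c^{L+1}$. Hence
$$\sum_Is_I\le1/c. \tag{18}$$
Taking the singletons of $S$ and the complement of $S$ proves the second claim.

Remove the $L$ weights of largest absolute value. By the second claim, each remaining weight has absolute value at most $1/(cL)$. Suppose their squares summed to more than $2/(c^2L)$. We could then greedily form $L$ disjoint sets with $1/(cL)^2<s_I^2\le2/(cL)^2$, contradicting (18). So the last sum in the lemma is at most $1/c+2/c^2\le3/c^2$. ∎

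**Lemma B.2.** *Let $e_1,\dots,e_\ell$ be an orthonormal basis of $\mathbb R^\ell$ and let $q\ne0$. For $u>0$,*
$$\mathbb P\Big(\sup_{1\ge h_1\ge\dots\ge h_\ell\ge0}\Big|\sum_kh_k(q\cdot e_k)(\xi\cdot e_k)\Big|>u\Big)\le4\exp\Big(-\frac{u^2}{4\pi|q|^2}\Big).$$

*Proof.* By summation by parts, the supremum is at most the seminorm
$$M(\xi)=\max_l\Big|\sum_{k\le l}(q\cdot e_k)(\xi\cdot e_k)\Big|.$$
For $\lambda>0$ the function $\Psi=e^{\lambda M}$ is convex. Let $\xi'$ be an independent copy of $\xi$, let $\epsilon$ be a vector of independent symmetric signs, and let $g$ be a standard Gaussian vector.

The vector $\xi-\xi'$ is distributed as $2\epsilon$ with an independent random set of coordinates replaced by zero. Also $\operatorname{sign}g_j=\sqrt{\pi/2}\;\mathbb E[g_j\mid\operatorname{sign}g_j]$. Three applications of Jensen's inequality give
$$\mathbb E\Psi(\xi)\le\mathbb E\Psi(\xi-\xi')\le\mathbb E\Psi(2\epsilon)\le\mathbb E\Psi(\sqrt{2\pi}\,g).$$
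The partial sums defining $M(g)$ are distributed as a Brownian motion observed at times at most $|q|^2$. By the reflection principle, the last expectation is at most $4\exp(\pi\lambda^2|q|^2)$. Apply Markov's inequality with $\lambda=u/(2\pi|q|^2)$. ∎
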